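# Anchoring on noise: the response delay of high-dimensional, multiscale online changepoint detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ocd` algorithm of Chen, Wang and Samworth monitors a $p$-variate Gaussian stream for a change in mean. A CUSUM statistic in each coordinate selects a window, over which the other coordinates are aggregated. We ask which coordinates supply the useful windows, and find that those carrying no signal suffice. This leads to matching upper and lower bounds, for each vector of mean change, on both the worst-case and the average-case response delays of the original algorithm in high dimensions. Earlier guarantees were upper bounds for a modified algorithm. For dense changes, `ocd` with its published thresholds turns out to be minimax optimal in Lorden's sense, including the leading constant when the patience is large. Up to logarithmic factors, it retains the optimal order when its signal strength input is too large by a factor $p^{1/4}$, or too small by a factor $p^{1/4}$ in the worst case and $p^{5/4}$ in the average case. All three exponents are sharp. The worst-case delay contains an unavoidable factor $(\log\log p)^4$, which comes from an inequality of Rademacher–Menshov type. We also determine the steady-state storage cost of the algorithm.

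## 1 Introduction

When many data streams are monitored together, a small change spread across them can be detected long before it is visible in any one. To pool the evidence, a procedure must decide how far back to look. A short window holds too little signal, while a long one dilutes the signal with pre-change data. An algorithm whose storage may not grow with time can keep only a limited collection of windows.

We work with independent observations $X_n\sim\mathcal N_p(\theta\mathbf 1_{\{n>z\}},I_p)$, $n\in\mathbb N$, where the changepoint $z\in\mathbb N_0$ and the vector $\theta\ne0$ are unknown. Write $\vartheta:=\|\theta\|_2$, let $\mathbb P_{z,\theta}$ be the law of the data, and let $\mathbb P_0$ be their law when there is no change. The *patience* of a stopping time $N$ is $\mathbb E_0(N)$, and is required to be at least $\gamma$. Its *average-case* and *worst-case response delays*, the latter due to Lorden (1971), are
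$$
\bar{\mathbb E}_\theta(N):=\sup_{z\in\mathbb N_0}\mathbb E_{z,\theta}(N-z)_+,\qquad
\bar{\mathbb E}^{\rm wc}_\theta(N):=\sup_{z\in\mathbb N_0}\operatorname{ess\,sup}\mathbb E_{z,\theta}\{(N-z)_+\mid X_1,\dots,X_z\}.
$$

The `ocd` algorithm of Chen, Wang and Samworth (2022), henceforth CWS, lets the data choose the windows. It runs the CUSUM recursion of Page (1954) in every coordinate, on a grid of scales determined by an input $\beta$ that is intended as a lower bound for $\vartheta$. The time since a recursion last reset to zero is used as a window for the other coordinates. The rationale is that a coordinate whose mean has changed stops resetting, so that its window begins near $z$.

The analysis of CWS uses only such coordinates. It concerns a variant `ocd`$'$ that discards part of each window, and shows for $\beta\le\vartheta$ that its worst-case delay is at most of order
$$
\frac{s\log(ep\gamma)\log(ep)}{\beta^2}\vee1, \tag{1}
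$$
where $s$ is an effective sparsity of $\theta$. Two things are left unexplained. The bound (1) grows linearly in $s$, whereas their average-case bound levels off at $s\approx\sqrt p$. Moreover, both bounds deteriorate as $\beta$ decreases and say nothing when $\beta>\vartheta$, yet in their Table 3 the aggregated statistics barely react to a fourfold error in $\beta$ in either direction.

We ask what the *other* coordinates contribute. Our answer is that they suffice on their own: the CUSUM recursions of coordinates that contain only noise generate a rich random grid of windows. Let $D$ be the order of the delay that the aggregated tests would incur if they were told the changepoint. In high dimensions, and under conditions on the inputs given in Section 3, we prove for the original `ocd` algorithm that
$$
\bar{\mathbb E}_\theta(N)\asymp1+D+\frac{\sqrt{D\log p}}{p\beta},\qquad
\bar{\mathbb E}^{\rm wc}_\theta(N)\asymp1+D+\min\Bigl\{\frac{\kappa^4}{\beta^2},\frac{\kappa\sqrt{D'\log p}}{\beta}\Bigr\}.
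$$
Here $\kappa:=\log\log p$, and $D'$ is an explicit variant of $D$. These formulae imply minimax optimality over a polynomially wide range of $\beta$. For dense changes we also identify the constant: the worst-case delay and the minimax delay are both asymptotic to $2\sqrt{p\log\gamma}/\vartheta^2$.

To illustrate, let all coordinates change by the same amount and put $\beta=\vartheta p^{-\xi}$. Let $1/\vartheta\ge1$ be polynomial in $p$, and let $\gamma$ be a sufficiently large power of $p$. Up to logarithmic factors, $\vartheta^2$ times the delay is then a power of $p$, with the following exponents.

| | CWS: upper bounds for `ocd`$'$, $\xi\ge0$ | This paper: exact for `ocd`, $\xi>-1/4$ |
|---|---|---|
| Worst case | $1+2\xi$ | $\frac12\vee\{2\xi\wedge(\xi+\frac12)\}$ |
| Average case | $\frac12+2\xi$ (for small $\beta$) | $\frac12\vee(\xi-\frac34)$ |

Although `ocd` is now a standard benchmark (e.g. Halme and Koivunen, 2026), we know of no previous delay bound for the unmodified algorithm. The closest work is CWS and its sequel (Chen, Wang and Samworth, 2024), which also analyses `ocd`$'$ and handles a loose $\beta$ by altering the procedure. Other approaches sum coordinatewise CUSUM statistics (Mei, 2010) or scan all windows up to a given length (Xie and Siegmund, 2013; Chan, 2017). Moen (2025) uses a deterministic geometric grid of windows, with storage growing logarithmically in time, and proves high-probability delay bounds that are optimal up to a logarithmic factor. Romano et al. (2023) and Pishchagina et al. (2023) obtain data-dependent windows from convex hulls of the partial sum path and count them under the null. The latter authors also propose a high-dimensional approximation based on the hulls of a few coordinates at a time.

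Section 2 recalls the algorithm and Section 3 states the results. Their proofs are in Section 4, and supporting lemmas are in Section 5.

### 1.1 Notation

We write $[d]:=\{1,\dots,d\}$, and use $\vee$ and $\wedge$ for maximum and minimum. Coordinates are denoted by superscripts. For a vector $v$, we obtain $v^{-j}$ by deleting coordinate $j$, and $v_G$ by setting the coordinates outside $G$ to zero. The letters $c,C$ denote positive universal constants that may change between appearances, and $\lesssim,\gtrsim,\asymp$ hide such constants. The process $(W_k)_{k\ge0}$ is a random walk with $W_0=0$ and $\mathcal N(0,1)$ steps, and $Z\sim\mathcal N_{p-1}(0,I_{p-1})$. Results of CWS are numbered as in the arXiv version.

## 2 The procedure and its windows

### 2.1 The `ocd` algorithm

Put $\ell:=\log_2(2p)$ and $\mathcal B:=\{\pm\beta/\sqrt{2^i\ell}:i=0,\dots,\lfloor\log_2p\rfloor\}$. Let $b_+=\beta/\sqrt\ell$ and $b_-$ be the largest and smallest positive elements of $\mathcal B$, so that $b_+^2/p\le b_-^2<2b_+^2/p$. Let $\mathcal B_0:=\{\pm b_-/\sqrt2\}$ and $S_n:=X_1+\dots+X_n$.

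For $j\in[p]$ and $b\in\mathcal B\cup\mathcal B_0$, define the *height*
$$
Y^j_{n,b}:=\max_{0\le h\le n}\bigl\{\operatorname{sgn}(b)(S^j_n-S^j_{n-h})-|b|h/2\bigr\}. \tag{2}
$$
The *tail length* $t^j_{n,b}$ is the smallest maximiser in (2), and the *diagonal statistic* is $R^j_{n,b}:=|b|Y^j_{n,b}$. By Lemmas 10 and 11 of CWS,
$$
Y^j_{n,b}=\bigl(Y^j_{n-1,b}+\operatorname{sgn}(b)X_n^j-|b|/2\bigr)_+,\qquad t^j_{n,b}=(t^j_{n-1,b}+1)\mathbf 1_{\{Y^j_{n,b}>0\}}. \tag{3}
$$
We call $(j,b)\in[p]\times\mathcal B$ an *anchor*, and say that it *resets* when its height is zero. It follows from (2) that, among scales of one sign, $t^j_{n,b}$ is non-increasing in $|b|$.

An anchor with tail length $t=t^j_{n,b}$ produces the vector $V^j_{n,b}:=(S_n-S_{n-t})^{-j}/\sqrt{t\vee1}$. We study the adaptive version of Algorithm 1 of CWS, with the thresholds of their Theorem 5:
$$
L:=\log(24p\gamma\ell),\qquad T^{\rm diag}:=\log\{24p\gamma\log_2(4p)\},\qquad T^{\rm d}:=p-1+2\sqrt{(p-1)L}+2L .
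$$
Let $\eta$ set to zero the entries of a vector whose magnitude is below $a:=\sqrt{8\log(p-1)}$, and let
$$
\mathcal A:=\{v\in\mathbb R^{p-1}:\|v\|_2^2\ge T^{\rm d}\ \text{ or }\ \|\eta(v)\|_2^2\ge8L\}.
$$
The output $N$ is the first time at which some diagonal statistic reaches $T^{\rm diag}$ or some anchor has $V^j_{n,b}\in\mathcal A$. We regard all statistics as defined after time $N$ as well.

Throughout, we assume that $\gamma\ge1$ and
$$
p\ge p_0,\qquad L\le p/\log^2p, \tag{4}
$$
where $p_0$ is a sufficiently large universal constant. We then have $\log p\le L\le T^{\rm diag}\le L+1$, $\ p\le T^{\rm d}\le2p$ and $p|\mathcal B|e^{-L}\le1/(12\gamma)$.

A tail length depends only on its own coordinate. Hence, under $\mathbb P_{z,\theta}$, conditionally on coordinate $j$ and when $t=t^j_{n,b}\ge1$,
$$
V^j_{n,b}\overset{d}{=}\sqrt u\,\theta^{-j}+Z,\qquad\text{where } u=u^j_{n,b}:=\frac{\{t\wedge(n-z)_+\}^2}{t\vee1}. \tag{5}
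$$
We call $u$ the *effective sample size*. The proof of Theorem 5 of CWS uses no other property of the windows, so it applies to `ocd` and gives $\mathbb E_0(N)\ge\gamma$.

### 2.2 Windows from unchanged coordinates

Define
$$
D^{\rm sp}:=\min\Bigl\{u>0:\sum_{k=1}^pu(\theta^k)^2\mathbf 1_{\{u(\theta^k)^2\ge\log p\}}\ge L\Bigr\},\qquad
D:=D^{\rm sp}\wedge\frac{\sqrt{pL}}{\vartheta^2},\qquad D':=D^{\rm sp}\wedge\frac p{\vartheta^2}.
$$
By Lemmas 10 and 11 below, a window needs an effective sample size of order $D$ to trigger a declaration. The quantity $D'$ plays the same role when the window already contains adversarial data. Directly from the definitions,
$$
\frac L{\vartheta^2}\le D\le D'\le\sqrt p\,D,\qquad D'\|\theta\|_\infty^2\le L,\qquad D^{\rm sp}\le\frac{L+\|\theta\|_0\log p}{\vartheta^2}. \tag{6}
$$

The following heuristic guides the analysis. In an unchanged coordinate, the tail length at scale $b>0$ is at most $h$ with probability about $b\sqrt h$ when $h\le b^{-2}$, and it has an exponential tail beyond $b^{-2}$. With $p$ independent coordinates, we therefore expect windows of all orders of magnitude between
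$$
(pb_+)^{-2}\asymp\frac{\log p}{p^2\beta^2}\qquad\text{and}\qquad b_-^{-2}\log p\asymp\frac{p\log^2p}{\beta^2}.
$$
The delay should be of order $D$ whenever $D$ lies in this range. Unfavourable pre-change data can remove the short windows, and the worst-case question is how long they can be kept away.

## 3 Theoretical analysis

Our upper bounds require that $\beta$ is not extremely large:
$$
\beta^2(1+D)\le c_0\,p\log^2p, \tag{A1}
$$
where $c_0>0$ is a small universal constant. This holds, for instance, whenever $\beta\le\vartheta\wedge1$. Our lower bounds require enough patience that false alarms do not shorten the delay:
$$
\sqrt\gamma\ge p\vee D\vee\beta^{-2}\log^2p. \tag{A2}
$$

### 3.1 Worst-case response delay

Recall that $\kappa=\log\log p$, and put
$$
D_{\rm new}:=\frac{\kappa^4}{\beta^2},\qquad D_{\rm old}:=\frac{\kappa\sqrt{D'\log p}}{\beta}.
$$

**Theorem 1.** *Let $\theta\ne0$ and $\beta>0$. Under* (A1),
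$$
\bar{\mathbb E}^{\rm wc}_\theta(N)\lesssim1+D+(D_{\rm new}\wedge D_{\rm old}). \tag{7}
$$
*Under* (A2), *the same relation holds with $\gtrsim$ in place of $\lesssim$.*

The term $D_{\rm new}$ is the longest time for which pre-change data can prevent noise from opening a new window. The term $D_{\rm old}$ is the time that the signal needs to overwhelm the contents of an old window.

When $\beta=\vartheta\le1$ and $\theta$ has $s$ non-zero entries, (6) and (7) give
$$
\bar{\mathbb E}^{\rm wc}_\theta(N)\lesssim\frac{(L+s\log p)\wedge\sqrt{pL}}{\vartheta^2}.
$$
Thus the worst-case delay of `ocd` does level off in $s$. In addition, sparsity and patience contribute additively, whereas they multiply in (1).

### 3.2 Average-case response delay and the admissible range of $\beta$

**Theorem 2.** *Let $\theta\ne0$ and $\beta>0$. Under* (A1),
$$
\bar{\mathbb E}_\theta(N)\lesssim1+D+\frac{\sqrt{D\log p}}{p\beta}. \tag{8}
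$$
*Under* (A2), *the same relation holds with $\gtrsim$ in place of $\lesssim$.*

The factor $p$ in the denominator is a benefit of high dimensionality, since each coordinate is another chance of a short window. The next result shows that (A1) cannot be relaxed in general.

**Theorem 3.** *If $\gamma\ge p^2$ and $0<\|\theta\|_\infty\le b_-/34$, then*
$$
\bar{\mathbb E}_\theta(N)\gtrsim\sqrt\gamma\wedge\Bigl\{\frac D{p^2}\exp\Bigl(\frac{c\beta^2D}{p\log p}\Bigr)\Bigr\}.
$$

Suppose that $D\|\theta\|_\infty^2\le\log p$, as is the case when the non-zero entries of $\theta$ have equal magnitude and number at least $L/\log p$. If $\beta^2D=Kp\log^2p$ with $K$ large, then Theorem 3 applies, and the delay is at least of order $\sqrt\gamma\wedge Dp^{cK-2}$.

In summary, when $D\ge1$ and (A2) holds, the delay is of order $D$ on the ranges
$$
\kappa^4\lesssim\beta^2D\le c\,p\log^2p\quad\text{(worst case)},\qquad
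\frac{\log p}{p^2}\lesssim\beta^2D\le c\,p\log^2p\quad\text{(average case)}.
$$
Both left endpoints are sharp for every $\theta$; for the first, note that $D_{\rm old}^2\ge D_{\rm new}D$. The right endpoint is sharp for the vectors just described.

### 3.3 Minimax optimality

Let $\Theta_s:=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_2=\vartheta\}$. Let $\mathcal M_s$ be the infimum of $\sup_{\theta\in\Theta_s}\bar{\mathbb E}_\theta^{\rm wc}(\tilde N)$ over all stopping times $\tilde N$ with patience at least $\gamma$. These competitors may know $s$ and $\vartheta$, and may store all of the data.

**Theorem 4.** *(a) Fix $\zeta\in(0,1/2)$, and let $s\in[p]$ satisfy $s\le p^{-\zeta}\sqrt{pL}$ or $s\ge\sqrt{pL}$. Put $D_*:=\{(L+s\log p)\wedge\sqrt{pL}\}/\vartheta^2$. Suppose that $\gamma\ge p^2$, $\ 1\le D_*\le\sqrt\gamma$ and $\kappa^4\le\beta^2D_*\le(c_0/2)p\log^2p$. Then, with constants depending only on $\zeta$,*
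$$
\sup_{\theta\in\Theta_s}\bar{\mathbb E}^{\rm wc}_\theta(N)\asymp\mathcal M_s\asymp D_*.
$$

*(b) Put $D_*:=\sqrt{pL}/\vartheta^2$. Consider a sequence of problems satisfying* (4) *in which $p\to\infty$, $\ D_*\to\infty$, $\ \log(pD_*)=o(\log\gamma)$ and $\kappa^4\ll\beta^2D_*\ll p\log^2p$. Then*
$$
\sup_{\theta\in\Theta_p}\bar{\mathbb E}^{\rm wc}_\theta(N)\sim\mathcal M_p\sim\frac{2\sqrt{p\log\gamma}}{\vartheta^2}.
$$

The lower bounds on $\mathcal M_s$ follow from standard arguments (Lai, 1998; Baraud, 2002), and the rates parallel those for sparse Gaussian mean testing (Collier, Comminges and Tsybakov, 2017). What is new is that `ocd` attains them.

Part (b) allows $\beta=3\vartheta\sqrt\ell$. With this input and a change of equal size in all coordinates, every CUSUM recursion in the algorithm still has negative drift after the change. No coordinate then behaves as the original rationale requires, and yet the procedure is first-order optimal.

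### 3.4 Storage

CWS observe that `ocd` can be implemented with storage and update cost of order $p|\mathcal T_n|$, where $\mathcal T_n:=\{t^j_{n,b}:j\in[p],b\in\mathcal B\}$. They give no guarantee on $|\mathcal T_n|$ beyond the trivial bound of order $p\log p$.

**Theorem 5.** *If $\beta^2\le\ell$, then $\lim_{n\to\infty}\mathbb E_0|\mathcal T_n|\asymp p\log\{2+(p\wedge\ell\beta^{-2})\}$.*

The steady-state cost is therefore of order $p^2\log\log p$ when $\beta\asymp1$, and of order $p^2\log p$ when $\beta$ is polynomially small in $p$.

### 3.5 Scope of the assumptions

Independence between coordinates is essential to our arguments, since it is what makes the random grid rich. The results concern the theoretical thresholds of CWS, and do not cover their Monte Carlo calibration or their practical choice $a=\sqrt{2\log p}$. We have not optimised constants, and $p_0$ is large, so the powers of $\kappa$ describe the asymptotic order and are not numerical predictions.

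## 4 Proofs of main results

Let $j_*$ be a coordinate maximising $|\theta^j|$. Call a deterministic history $x_1,\dots,x_z$ *silent* if it produces no declaration by time $z$. Let $\bar D$ be the supremum, over all $z$ and all silent histories, of the mean of $N-z$ when the subsequent observations are independent $\mathcal N_p(\theta,I_p)$ vectors.

Suppose that $\mathbb P(N>z+n)\le q<1$ after every silent history. Any continuation without a declaration is again a silent history, so iterating gives
$$
\bar{\mathbb E}^{\rm wc}_\theta(N)\le\bar D\le n/(1-q). \tag{9}
$$

### 4.1 Proofs from Section 3.1

The first proposition is deterministic. Each anchor observes all of the other coordinates, so a silent history cannot raise many heights at once. The proof adapts the dyadic chaining of Rademacher (1922) and Menchoff (1923), using only those windows that the algorithm has examined.

**Proposition 6.** *There is a universal $C_1$ such that, after any silent history and for each $b\in\mathcal B$, all but at most $p/8$ coordinates $j$ satisfy $Y^j_{z,b}\le C_1\kappa^2/|b|$ and $t^j_{z,b}\le C_1\kappa^2/b^2$.*

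*Proof.* By symmetry, take $b>0$. Put $t_j:=t^j_{z,b}$, $\ r_j:=z-t_j$ and $M_j:=S^j_z-S^j_{r_j}=Y^j_{z,b}+bt_j/2$. For $r_j<v\le z$, we have $t^j_{v,b}=v-r_j$ and $V^j_{v,b}\notin\mathcal A$. Hence, for every $G\subseteq[p]\setminus\{j\}$,
$$
\|(S_v-S_{r_j})_G\|_2^2\le(v-r_j)\min\{2p,\ 8|G|\log p+8L\}. \tag{10}
$$

Fix $\tau>0$ for which $J:=\{j:1\le t_j\le\tau\}$ is non-empty. Order $J$ by increasing $r_j$, breaking ties by index, and let $j_0$ be its first element. We claim that
$$
\sum_{k\in J\setminus\{j_0\}}M_k^2\le C\kappa^2p\tau. \tag{11}
$$
For $i\ge0$, partition $[z-\tau,z)$ into $2^i$ half-open intervals of equal length. For $k\in J$, let $\pi_i(k)$ be the first $j\in J$ for which $r_j$ lies in the same interval as $r_k$. With $I:=\lceil\log_2L\rceil$,
$$
M_k=(S^k_z-S^k_{r_{j_0}})-\sum_{i=0}^{I-1}d_i^k-(S^k_{r_k}-S^k_{r_{\pi_I(k)}}),\qquad d_i^k:=S^k_{r_{\pi_{i+1}(k)}}-S^k_{r_{\pi_i(k)}}.
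$$
We bound the Euclidean norm of each term over $k\in J\setminus\{j_0\}$. By (10), the first has norm at most $\sqrt{2p\tau}$. An entry of the last vanishes if $\pi_I(k)=k$, and otherwise has square at most $16L\tau2^{-I}\le16\tau$, by (10) with $G=\{k\}$.

For $d_i$, consider an interval at level $i$ whose first element is $j$. Its members $k$ with $\pi_{i+1}(k)\ne j$ form a set $G$ that excludes $j$. They all lie in the later half of the interval, so they share the same $\pi_{i+1}(k)$. Thus (10) bounds their total contribution to $\|d_i\|_2^2$, and the other members contribute nothing. Summing over the $2^i$ intervals,
$$
\|d_i\|_2^2\le\tau\min\{2p,\ 8p2^{-i}\log p+8L\}.
$$
The square root of the left side of (11) is therefore at most
$$
\sqrt{p\tau}\Bigl\{\sqrt2+4+\sum_{i\ge0}\min\bigl(\sqrt2,\sqrt{8\cdot2^{-i}\log p}\bigr)+I\sqrt{8L/p}\Bigr\}\lesssim\kappa\sqrt{p\tau},
$$
where the last term is bounded using (4). This proves (11).

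Next, as in Proposition 8 of CWS, we use a smaller scale. Since $b/\sqrt2\in\mathcal B\cup\mathcal B_0$ and $bt_k/2\le M_k$,
$$
L+1>R^k_{z,b/\sqrt2}\ge\frac b{\sqrt2}\Bigl(1-\frac1{\sqrt2}\Bigr)M_k,
$$
so $M_k\le5(L+1)/b$ for every $k$.

Let $\tau_i:=2^iK\kappa^2/b^2$ with $K\ge1$. If $b\tau_i<M_k\le b\tau_{i+1}$, then $1\le t_k\le\tau_{i+2}$. By (11), at most $1+4Cp/(2^iK)$ coordinates have this property, and only $O(\log L)$ values of $i\ge0$ can occur. For a large universal $K$, all but $p/8$ coordinates therefore have $M_k\le K\kappa^2/b$. The result follows with $C_1=2K$. ∎

For $\delta\in(0,1/4]$, call $n\in\mathbb N$ *$\delta$-admissible* if $2\beta^2n\le\delta p\log^2p$. In that case $b_-^2n\le\delta\log p$, so there is a largest $b=b(n,\delta)\in\mathcal B$ with $b^2n\le\delta\log p$. Either $b=b_+$ or $b^2n>(\delta/2)\log p$, and hence
$$
b^{-2}\le\frac{2\log p}{\beta^2}+\frac{2n}{\delta\log p}. \tag{12}
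$$
We now show that noise opens a window soon after the change and keeps it open.

**Proposition 7.** *For each $\epsilon\in(0,1/4]$ there exist $\delta\in(0,1/4]$, $K$ and $p_1$ with the following property. Let $p\ge p_1$, and let $n\ge K(1+D_{\rm new})$ be $\delta$-admissible with $n\vartheta^2\le\delta p\log p$. After any silent history, with probability at least $1-e^{-\sqrt p}$, some anchor $(j,b)$ with $j\ne j_*$ and $(\theta^j)^2\le2\vartheta^2/p$ has $(1-2\epsilon)n\le t^j_{z+n,b}\le n$.*

*Proof.* Let $b:=b(n,\delta)$, $\ y:=C_1\kappa^2/b$ and $m:=\lfloor\epsilon n\rfloor$. Taking $K\ge1/\epsilon$ ensures that $m\ge\epsilon n/2$. By Proposition 6, at least $p/4$ coordinates $j\ne j_*$ satisfy both $(\theta^j)^2\le2\vartheta^2/p$ and $Y^j_{z,b}\le y$. For such a $j$, the drift in (3) after time $z$ has magnitude at most $\mu:=b/2+\vartheta\sqrt{2/p}$, and $\mu^2n\le5\delta\log p$.

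Write $W_k=S^j_{z+k}-S^j_z-k\theta^j$. If $W_m\le-y-\mu m$, then the anchor resets during $(z,z+m]$. If $W_{m+k}-W_m>\mu n$ for all $m\le k\le n$, then it does not reset during $[z+2m,z+n]$. Together, these independent events give the required tail length. By Lemma 12, their joint probability is at least
$$
c\exp\Bigl\{-\frac{4y^2}{\epsilon n}-10\delta\log p-\frac2\epsilon(10\delta\log p+8)\Bigr\}.
$$
By (12), $y^2/n\le2C_1^2\{K^{-1}\log p+\kappa^4/(\delta\log p)\}$. The joint probability is thus at least $4/\sqrt p$ if we choose $\delta$ small, and then $K$ and $p_1$ large. Independence across coordinates completes the proof. ∎

For a positive $b\in\mathcal B$, write $b_j:=b$ if $\theta^j\ge0$ and $b_j:=-b$ otherwise. After the change, the anchor $(j,b_j)$ has drift at least $-b/2$. Lemma 12 with $m=\lceil n/2\rceil$ and $\mu=b/2$ therefore shows that, after any history,
$$
\mathbb P\bigl(t^j_{z+n,b_j}\ge n/2\bigr)\ge ce^{-b^2n}. \tag{13}
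$$

**Proposition 8.** *There is a universal $K$ such that, if $n\ge K(1+D'+D_{\rm old})$ is $1/4$-admissible, then $\bar D\le2n$.*

*Proof.* Fix a silent history, and let $b:=b(n,1/4)$ and $\tau:=C_1\kappa^2/b^2$. By (12), $\tau\le n+C\kappa^2\beta^{-2}\log p$. By Proposition 6, at least $p/2$ coordinates $j\ne j_*$ have $t^j_{z,b_j}\le\tau$. By (13), with probability at least $1-\exp(-cp^{3/4})$, one of them has $t:=t^j_{z+n,b_j}\in[n/2,n+\tau]$.

Fix such a coordinate $j$ and condition on its data. Then $V^j_{z+n,b_j}\overset d=x+\sqrt u\,\theta^{-j}+\sigma Z$ with $\sigma\le1$ and $u=(t\wedge n)^2/t$. Here $x=0$ if $t\le n$, and $x=\sqrt{1-n/t}\,V^j_{z,b_j}$ otherwise. In both cases $x\notin\mathcal A$, because the history is silent. Moreover, for large $K$,
$$
u\ge\frac{n^2}{4(n+\tau)}\ge c\min\Bigl\{n,\frac{n^2\beta^2}{\kappa^2\log p}\Bigr\}\ge cKD'\ge384D'.
$$
Lemma 10(b) and a union bound over $j$ give $\mathbb P(N>z+n)\le\exp(-cp^{3/4})+pe^{-3L}\le1/2$. Now apply (9). ∎

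The following proposition is the basic tool for lower bounds.

**Proposition 9.** *Let $\gamma\ge p^2$ and $z+n\le\sqrt\gamma/4$, and suppose that*
$$
|b|\,\|\theta\|_\infty h\le b^2h/24+L/11\qquad\text{for all }h\in[n],\ b\in\mathcal B\cup\mathcal B_0. \tag{14}
$$
*With $c_1$ from Lemma 11, let $\Omega$ be the event that $u^j_{i,b}\le c_1D$ for all anchors and all $i\le z+n$. Then $\mathbb P_{z,\theta}(N>z+n)\ge\mathbb P_{z,\theta}(\Omega)-1/4$.*

*Proof.* By (14), each diagonal statistic up to time $z+n$ is stochastically bounded by $L/11+|b|\sup_h(W_h-11|b|h/24)$. By (20) below, it reaches $L$ with probability at most $e^{-5L/6}$. By (5) and Lemma 11(a), $\mathbb P_{z,\theta}(u^j_{i,b}\le c_1D,\ V^j_{i,b}\in\mathcal A)\le3e^{-5L/6}$. Since $e^L\le\gamma^3$,
$$
\mathbb P_{z,\theta}(\Omega,\ N\le z+n)\le5(z+n)p|\mathcal B|e^{-5L/6}\le(z+n)/\sqrt\gamma\le1/4.\qquad∎
$$

Since $|b|\|\theta\|_\infty\le b^2/24+6\|\theta\|_\infty^2$, condition (14) holds for $n=\lfloor cD\rfloor$ with $c$ small, by (6). For this $n$ and $z=0$, the event $\Omega$ is certain. Thus, under (A2),
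$$
\bar{\mathbb E}^{\rm wc}_\theta(N)\ge\bar{\mathbb E}_\theta(N)\ge\tfrac34(n+1)\gtrsim1+D. \tag{15}
$$

*Proof of Theorem 1.* **Upper bound.** Take $\delta$ from Proposition 7 with $\epsilon=1/4$. Let $K\ge768$ exceed the constants of Propositions 7 and 8, and put
$$
n_1:=\lceil K(1+D+D_{\rm new})\rceil,\qquad n_2:=\lceil K(1+D'+D_{\rm old})\rceil.
$$
If $c_0$ is small enough, then (A1) makes all integers up to a given universal multiple of $n_1$ $\delta$-admissible. We use the identity $D_{\rm old}^2=D_{\rm new}D'\kappa^{-2}\log p$ and distinguish three cases.

*Case 1: $D_{\rm old}\le D_{\rm new}$.* The identity gives $D'\le D_{\rm old}$, so $n_2\lesssim1+D_{\rm old}\le n_1$. Proposition 8 yields $\bar D\lesssim1+D_{\rm old}$.

*Case 2: $D_{\rm new}<D_{\rm old}$ and $n_1\vartheta^2\le\delta p\log p$.* Proposition 7 provides a window that contains only post-change data and has length at least $n_1/2\ge384D$. By Lemma 10(a) and a union bound over anchors, (9) holds for $n=n_1$ and $q=e^{-\sqrt p}+p|\mathcal B|e^{-3L}\le1/2$. Hence $\bar D\le2n_1$.

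*Case 3: $D_{\rm new}<D_{\rm old}$ and $n_1\vartheta^2>\delta p\log p$.* Now $D'\le n_1/(\delta\log p)$, and the identity gives $D_{\rm old}\lesssim n_1$. So $n_2\lesssim n_1$, and Proposition 8 yields $\bar D\lesssim n_1$.

In all cases, $\bar D$ is bounded by a constant multiple of the right side of (7).

**Lower bound.** We construct a silent history after which every anchor is far from resetting. By (15), we may assume that $D_{\rm new}\ge1$. For a small universal $\epsilon\in(0,1)$, put
$$
\tau:=\bigl\lfloor\{\epsilon\kappa/(50b_+)\}^2\bigr\rfloor,\qquad z:=11\tau,\qquad y:=\epsilon\kappa\sqrt\tau/8 .
$$
Then $\tau\ge\sqrt{\log p}$ and $6b_+\tau<y$. Also $D_{\rm new}\asymp\kappa^2\tau/\log p$ and $D_{\rm old}\asymp\sqrt{\tau D'}$. We can therefore take $n:=\lfloor c(D_{\rm new}\wedge D_{\rm old})\rfloor$ with
$$
n\le\tau/4,\qquad 4n\log p\le y^2,\qquad 9n^2\le c_1\tau D'. \tag{16}
$$

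Let $f(x):=\kappa\wedge\{\log(1/|x|)\}_+$ and $\Lambda(x):=(1-|x|)_+$. Consider the history with partial sums $S_v=g_v+\phi_v\theta$ for $0\le v\le z$, where
$$
g^j_v:=\epsilon\sqrt\tau\Bigl\{f\Bigl(\frac v\tau-1-\frac jp\Bigr)-f\Bigl(\frac v\tau-4-\frac jp\Bigr)\Bigr\},\qquad
\phi_v:=2n\Bigl\{\Lambda\Bigl(\frac v\tau-7\Bigr)-\Lambda\Bigl(\frac v\tau-9\Bigr)\Bigr\}.
$$
Staggered logarithmic peaks of this kind underlie the classical example showing that the Rademacher–Menshov inequality is sharp. For $v>z$, set $g_v:=g_z$ and $\phi_v:=v-z$. Then $S_v=g_v+\phi_v\theta+\mathbf W_{(v-z)_+}$ for all $v$, where $\mathbf W$ is a $p$-variate standard Gaussian random walk. By Lemma 14, we may fix $\epsilon$ so that, for all $v>v'$,
$$
\|g_v-g_{v'}\|_2^2<c_1p(v-v'),\qquad\|g_v-g_{v'}\|_\infty^2<c_1(v-v')\log p. \tag{17}
$$

*Heights and tail lengths.* In each coordinate, the four bumps do not overlap, and they all vanish on $[10\tau,11\tau]$. Also $f(x)\ge\kappa/2$ when $|x|\le1/(2\tau)$. Hence the path $S^j$ takes values of both signs with magnitude at least $4y\vee2n|\theta^j|\ge2y+n|\theta^j|$, and it ends at zero. By (2), for every $j$,
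$$
Y^j_{z,\pm b_+}>y+n(|\theta^j|+b_+/2),\qquad t^j_{z,\pm b_+}>\tau. \tag{18}
$$
Let $\Omega':=\{\max_{k\le n}\|\mathbf W_k\|_\infty\le y\}$. By the Gaussian maximal inequality and (16), $\mathbb P(\Omega')\ge1-2/p$. On $\Omega'$, no anchor of scale $\pm b_+$ resets during $(z,z+n]$. By monotonicity in $|b|$, all tail lengths then exceed $\tau$ throughout this period.

*Diagonal statistics.* Up to time $z$, and on $\Omega'$ up to time $z+n$, every diagonal statistic is at most
$$
2b_+\max_v\|S_v\|_\infty\lesssim b_+\bigl(\kappa\sqrt\tau+n\|\theta\|_\infty\bigr)\lesssim\kappa^2+\kappa\sqrt L,
$$
by (6) and (16). Since $L\ge\log p$, all of them stay below $L/2$.

*Off-diagonal statistics.* Conditionally on coordinate $j$, a window of length $t\ge1$ ending at time $v$ gives a vector distributed as $x+r\theta^{-j}+\sigma Z$. Here $x=(g_v-g_{v-t})^{-j}/\sqrt t$ and $r=(\phi_v-\phi_{v-t})/\sqrt t$.

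If $v\le z$, then $\sigma=0$ and $|\phi_v-\phi_{v-t}|\le2n\min(2,t/\tau)$, so $r^2\le8n^2/\tau$. By (16), (17) and Lemma 11(b), this deterministic vector is not in $\mathcal A$. The history is therefore silent.

If $z<v\le z+n$ and $t>\tau$, then $r^2\le9n^2/\tau$ and $\sigma^2\le n/\tau\le1/4$. Lemma 11(b) and a union bound give
$$
\mathbb P(\Omega',\ N\le z+n)\le3np|\mathcal B|e^{-L}\le n/(4\gamma)\le1/4,
$$
where $n\le\gamma$ by (A2). The conditional mean delay after this history is thus at least $(n+1)/2$.

Finally, (17), (18) and the bound on the diagonal statistics persist under sufficiently small perturbations of $g_1,\dots,g_z$. The conclusion therefore holds on an open set of histories, and so bounds the essential supremum. Together with (15), this proves the theorem. ∎

### 4.2 Proofs from Section 3.2

*Proof of Theorem 2.* Put $D_{\rm av}:=\sqrt D/(pb_+)$, which has the same order as the last term in (8).

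**Upper bound.** If $1+D\ge D_{\rm new}$, then Theorem 1 suffices. Otherwise $\bar n:=1+D+D_{\rm av}\le2D_{\rm new}$, so all integers up to $n_*:=\lceil p\bar n\rceil$ are $1/4$-admissible.

Fix $z$ and an integer $n=x\bar n\le n_*$ with $x\ge6144$, and note that $x\le2p$. Let $b:=b(n,1/4)$ and $H:=n+x/(pb_+)^2$. Call $j\ne j_*$ *good* if $t^j_{z,b_j}\le H$ and $t^j_{z+n,b_j}\ge n/2$. These events are independent across $j$. By Lemma 13(c) and (13), each has probability at least $c(1\wedge b\sqrt H)e^{-b^2n}$.

If $b^2n\ge1$, this is at least $cp^{-1/4}$. If $b^2n<1$, then $b=b_+$ and it is at least $c\sqrt x/p$. In either case, a good coordinate exists with probability at least $1-e^{-c\sqrt x}$. The effective sample size of a good coordinate satisfies
$$
u\ge\frac{n^2}{4(n+H)}\ge\frac1{16}\min\Bigl\{n,\frac{(npb_+)^2}x\Bigr\}\ge\frac{xD}{16}.
$$
By (5), Lemma 10(a) and a union bound,
$$
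\mathbb P_{z,\theta}(N>z+n)\le e^{-c\sqrt x}+pe^{-Lx/2048}\le2e^{-c\sqrt x}.
$$
The proof of Theorem 1 and (6) give $\bar D\lesssim1+D+D_{\rm old}\lesssim p^2\bar n$. Consequently,
$$
\mathbb E_{z,\theta}(N-z)_+\le\sum_{n=0}^{n_*-1}\mathbb P_{z,\theta}(N>z+n)+\bar D\,\mathbb P_{z,\theta}(N>z+n_*)\lesssim\bar n+p^2\bar ne^{-c\sqrt p}\lesssim\bar n.
$$

**Lower bound.** Let $\epsilon>0$ be a small universal constant. By (15), we may assume that $D_{\rm av}\ge\epsilon^{-2}(1+D)$. Put
$$
n:=\lfloor\epsilon^2D_{\rm av}\rfloor,\qquad H:=\epsilon^2/(pb_+)^2,\qquad z:=\lceil2/b_+^2\rceil .
$$
Then $1\le n\le H\le b_+^{-2}$ and $n^2/H\le\epsilon^2D$. By (A2), $z+n\le\sqrt\gamma/4$. Condition (14) holds because $b_+n\|\theta\|_\infty\le\sqrt L/p$.

By Lemma 13(d), the probability that some $t^j_{z,\pm b_+}$ is at most $H$ is bounded by $Cpb_+\sqrt H=C\epsilon$. An anchor $(j,\pm b_+)$ can reset during $(z,z+n]$ only if its height at time $z$ is at most
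$$
\max_{k\le n}|S^j_{z+k}-S^j_z-k\theta^j|+n(|\theta^j|+b_+/2).
$$
This quantity is independent of that height, and has mean at most $C\sqrt n+n|\theta^j|$. By Lemma 13(d) again, the probability of any such reset is at most
$$
Cb_+\bigl(p\sqrt n+n\sqrt p\,\vartheta\bigr)\le Cpb_+\sqrt H=C\epsilon,
$$
where we used $n\vartheta\le\vartheta\sqrt{HD}\le\sqrt{Hp}$.

Outside these two events, monotonicity in $|b|$ shows that all tail lengths exceed $H$ during $[z,z+n]$. All effective sample sizes up to time $z+n$ are then at most $n^2/H\le c_1D$. For small $\epsilon$, Proposition 9 gives $\mathbb P_{z,\theta}(N>z+n)\ge1/2$, as required. ∎

*Proof of Theorem 3.* Take $z=0$, so that effective sample sizes equal tail lengths. Condition (14) holds for every $n$, since $\|\theta\|_\infty\le|b|/24$ for all $b\in\mathcal B\cup\mathcal B_0$.

Let $h:=\lceil c_1D/2\rceil$. Every anchor has drift at most $-b_-/4$, so (20) gives $\mathbb P_{0,\theta}(t^j_{i,b}\ge h)\le e^{-b_-^2h/32}$ for each $i$. A tail length exceeding $c_1D$ is at least $2h-1$, and so was at least $h$ at the most recent multiple of $h$. The event $\Omega$ of Proposition 9 therefore satisfies
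$$
\mathbb P_{0,\theta}(\Omega^c)\le p^2(n/h)e^{-b_-^2h/32}.
$$
With $n:=\lfloor\frac14\min(\sqrt\gamma,\ hp^{-2}e^{b_-^2h/32})\rfloor$, we obtain $\mathbb P_{0,\theta}(N>n)\ge1/2$. The result follows because $b_-^2\ge\beta^2/(p\ell)$. ∎

### 4.3 Proofs from Sections 3.3 and 3.4

*Proof of Theorem 4.* **Upper bounds.** For (a), apply Theorem 1, noting that $D\le D_*$ by (6).

For (b), fix $\epsilon\in(0,1/10]$ and let $n:=\lceil2(1+4\epsilon)D_*\rceil$. The hypotheses of Proposition 7 eventually hold. For an anchor of the kind it provides, $\|V^j_{z+n,b}\|_2^2$ is conditionally non-central chi-squared on $p-1$ degrees of freedom. Its non-centrality $\lambda$ is $o(p)$, and eventually
$$
\lambda\ge(1-2\epsilon)(1-2/p)n\vartheta^2\ge2(1+\epsilon)\sqrt{pL}.
$$
Since $T^{\rm d}=p-1+(2+o(1))\sqrt{pL}$, it follows from (19) below that this anchor fails to trigger a declaration with probability at most $e^{-\epsilon^2L/8}$. Thus (9) holds, uniformly over $\Theta_p$, with $q=e^{-\sqrt p}+p|\mathcal B|e^{-\epsilon^2L/8}\to0$. As $\epsilon$ is arbitrary and $L\sim\log\gamma$, the upper bound follows.

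**Lower bounds.** We use the blocking argument of Lai (1998). Let $\mathbb E_0(\tilde N)\ge\gamma$, and let $m<\gamma$ be a positive integer. Some $z\in m\mathbb N_0$ has $\mathbb P_0(\tilde N>z)>0$ and $\mathbb P_0(\tilde N\le z+m\mid\tilde N>z)\le m/\gamma$, since otherwise $\mathbb E_0(\tilde N)<m\sum_{k\ge0}(1-m/\gamma)^k=\gamma$.

Given $\tilde N>z$, the event $\{\tilde N\le z+m\}$ defines a randomised test based on $X_{z+1},\dots,X_{z+m}$, of size at most $m/\gamma$. If its power at $\theta$ is at most $q$, then $\bar{\mathbb E}^{\rm wc}_\theta(\tilde N)\ge(1-q)(m+1)$.

For (a), take $m:=\lfloor c'D_*\rfloor$ with $c'=c'(\zeta)$ small. The case $m=0$ is trivial, as the worst-case delay is at least one. The test has size at most $\gamma^{-1/2}\le e^{-L/6}$. Draw $\theta$ uniformly from the vectors with $s$ entries equal to $\pm\vartheta/\sqrt s$ and the rest zero, and put $\chi:=m\vartheta^2/s$.

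The null second moment of the mixture likelihood ratio is $\mathbb E\{(\cosh\chi)^O\}$, where $O\le s$ is the overlap of two independent supports. By the comparison between sampling with and without replacement (Hoeffding, 1963, Theorem 4), its logarithm is at most
$$
\min\{s\chi,\ (s^2/p)(\cosh\chi-1)\}.
$$
If $s\ge\sqrt{pL}$, then $\chi\le c'\sqrt{pL}/s\le1$, and this minimum is at most $c'^2L$. If $s\le p^{-\zeta}\sqrt{pL}$, then either $s\chi\le2c'L$ or $\chi\le2c'\log p$. In the latter case, the minimum is at most $Lp^{-2\zeta}(p^{2c'}-1)\le2c'L/\zeta$, provided that $2c'\le\zeta$. For small $c'$, the second moment is therefore at most $e^{L/12}$. By the Cauchy–Schwarz inequality, the average power is at most $e^{-L/24}\le1/2$.

For (b), take $m:=\lfloor2(1-2\epsilon)D_*\rfloor$ and draw $\theta$ uniformly from the sphere of radius $\vartheta$. By the Neyman–Pearson lemma, the average power is maximised by rejecting for large values of $Q:=\|S_{z+m}-S_z\|_2^2/m$. Since $1\ll L\ll p$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
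$$
\mathbb P_0\bigl(Q\ge p+2(1-\epsilon)\sqrt{pL}\bigr)=e^{-(1-\epsilon)^2L(1+o(1))}.
$$
This eventually exceeds $m/\gamma=e^{-L(1+o(1))}$, so the critical value is at least $p+2(1-\epsilon)\sqrt{pL}$. Under the alternative, $Q$ has mean at most $p+2(1-2\epsilon)\sqrt{pL}$ and variance $O(p)$. The power therefore tends to zero by Chebyshev's inequality. ∎

*Proof of Theorem 5.* By time reversal, the tail lengths converge jointly in distribution, as $n\to\infty$, to the maximisers over all $h\in\mathbb N_0$. In this limit, let $q_h$ be the probability that the first coordinate has tail length $h$ at some scale. By independence,
$$
\lim_{n\to\infty}\mathbb E_0|\mathcal T_n|=\sum_{h\ge0}\{1-(1-q_h)^p\}\asymp\sum_{h\ge0}(1\wedge pq_h).
$$
Let $H:=b_+^{-2}\ge1$. Summing the upper bounds of Lemma 13(a) and (b) over the geometric grid of scales gives $\sum_{h\notin[H,pH/2]}q_h\lesssim1$, and $q_h\lesssim1/h$ for $h\ge1$. For $h\in[H,pH/2]$, some scale has $1/2\le b^2h\le1$, so $q_h\gtrsim1/h$ by Lemma 13(b). Finally,
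$$
\sum_{H\le h\le pH/2}\Bigl(1\wedge\frac ph\Bigr)\asymp p\log\{2+(p\wedge H)\}.\qquad∎
$$

## 5 Auxiliary results

We use two standard results. If $Q$ is chi-squared on $d$ degrees of freedom with non-centrality $\lambda$, then for $y>0$ (Birgé, 2001, Lemma 8.1),
$$
\mathbb P\bigl(Q\ge d+\lambda+2\sqrt{(d+2\lambda)y}+2y\bigr)\le e^{-y},\qquad
\mathbb P\bigl(Q\le d+\lambda-2\sqrt{(d+2\lambda)y}\bigr)\le e^{-y}. \tag{19}
$$
For $\mu,x,h>0$, the maximal inequality for the exponential martingale gives
$$
\mathbb P\Bigl(\sup_k(W_k-\mu k)\ge x\Bigr)\le e^{-2\mu x},\qquad\mathbb P(W_k\ge\mu k\text{ for some }k\ge h)\le e^{-\mu^2h/2}. \tag{20}
$$

**Lemma 10.** *Let $j\ne j_*$.*

*(a) If $u\ge384D$, then $\mathbb P(\sqrt u\,\theta^{-j}+Z\notin\mathcal A)\le e^{-Lu/(128D)}$.*

*(b) If $u\ge384D'$, $x\notin\mathcal A$ and $\sigma\in[0,1]$, then $\mathbb P(x+\sqrt u\,\theta^{-j}+\sigma Z\notin\mathcal A)\le e^{-Lu/(16D')}$.*

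*Proof.* We begin with (b). Put $K:=u/D'$ and $w:=\sqrt u\,\theta^{-j}$. Deleting $j$ from a set of coordinates that contains $j_*$ removes at most half of the squared norm of $\theta$ on that set.

If $D'=D^{\rm sp}$, let $G:=\{k\ne j:D^{\rm sp}(\theta^k)^2\ge\log p\}$. Then $\|w_G\|_2^2\ge K\max(L/2,|G|\log p)$, while every $v\notin\mathcal A$ has $\|v_G\|_2^2\le8L+8|G|\log p$. Otherwise, let $G:=[p]\setminus\{j\}$. Then $\|w_G\|_2^2\ge Kp/2$, while every $v\notin\mathcal A$ has $\|v_G\|_2^2\le2p$.

In both cases, $\|w_G\|_2^2\ge KL/2$, and $\|v_G\|_2\le\|w_G\|_2/4$ for all $v\notin\mathcal A$. Taking inner products with $w_G$, we see that the event in (b) forces $\sigma\langle Z,w_G\rangle\le-\|w_G\|_2^2/2$. Its probability is thus at most $e^{-\|w_G\|_2^2/8}\le e^{-KL/16}$.

For (a), if $D=D^{\rm sp}$, then $D'=D$ and (b) applies. Otherwise, with $K:=u/D$, we have $\lambda:=u\|\theta^{-j}\|_2^2\ge K\sqrt{pL}/2$ and $T^{\rm d}-(p-1)\le4\sqrt{pL}\le\lambda/2$. By (19), the probability is at most $\exp[-\lambda^2/\{16(p+2\lambda)\}]\le e^{-KL/128}$. ∎

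**Lemma 11.** *There is a universal $c_1>0$ such that the following hold for every $j$.*

*(a) If $0\le u\le c_1D$, then $\mathbb P(\sqrt u\,\theta^{-j}+Z\in\mathcal A)\le3e^{-5L/6}$.*

*(b) If $\|x\|_2^2\le c_1p$, $\ \|x\|_\infty^2\le c_1\log p$, $\ r^2\le c_1D'$ and $\sigma\in[0,1/2]$, then $\mathbb P(x+r\theta^{-j}+\sigma Z\in\mathcal A)\le3e^{-L}$.*

*Proof.* In both parts, the vector has the form $V=w+\sigma Z$, where $w=x+r\theta^{-j}$, $\ \|x\|_\infty^2\le c_1\log p$, $\ r^2\le c_1D^{\rm sp}$ and $\sigma\le1$.

We first treat the thresholded statistic. Let $G:=\{k\ne j:D^{\rm sp}(\theta^k)^2\ge2\log p\}$. Minimality of $D^{\rm sp}$ gives $D^{\rm sp}\|\theta_G\|_2^2<2L$. Hence $|G|\le L/\log p$ and $\|w_G\|_2\le3\sqrt{c_1L}$. For $k\notin G$, we have $|w^k|\le3\sqrt{c_1\log p}\le a/10$, so $|V^k|\ge a$ implies $|Z^k|\ge0.9|V^k|$.

Let $\tilde Z^k:=Z^k$ if $k\in G$ or $|Z^k|\ge0.9a$, and let $\tilde Z^k:=0$ otherwise. Then $\|\eta(V)\|_2\le3\sqrt{c_1L}+\|\tilde Z\|_2/0.9$. For small $c_1$, the event $\|\eta(V)\|_2^2\ge8L$ therefore forces $\|\tilde Z\|_2^2\ge5L$. Since $\mathbb E(e^{W_1^2/4};|W_1|\ge t)\le\sqrt2e^{-t^2/4}$,
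$$
\mathbb Ee^{\|\tilde Z\|_2^2/4}\le2^{|G|/2}\{1+\sqrt2(p-1)^{-1.62}\}^{p-1}\le2e^{L/4}.
$$
Markov's inequality gives $\mathbb P(\|\eta(V)\|_2^2\ge8L)\le2e^{-L}$.

It remains to bound $\mathbb P(\|V\|_2^2\ge T^{\rm d})$. In (a), apply (19) with $y=5L/6$ and $\lambda\le c_1\sqrt{pL}$. For small $c_1$, we have $\lambda+2\sqrt{2\lambda y}\le2\sqrt{p-1}(\sqrt L-\sqrt y)$, so the probability is at most $e^{-5L/6}$. In (b), $\|w\|_2\le2\sqrt{c_1p}\le\sqrt p/4$, so the event forces $\|Z\|_2\ge3\sqrt p/2$. By Gaussian concentration, this has probability at most $e^{-p/8}\le e^{-L}$. ∎

**Lemma 12.** *For $\mu,y\ge0$ and integers $1\le m\le n$,*
$$
\mathbb P(W_m\le-y-\mu m)\ge ce^{-2y^2/m-2\mu^2m},\qquad
\mathbb P\Bigl(\min_{m\le k\le n}W_k>\mu n\Bigr)\ge ce^{-(n/m)(2\mu^2n+8)}.
$$

*Proof.* We have $\mathbb P(W_1>x)\ge ce^{-x^2}$ for $x\ge0$, which gives the first bound. For the second, it suffices that $W_m>\mu n+2\sqrt n$ and $\max_{m\le k\le n}|W_k-W_m|\le2\sqrt n$. These events are independent, and the latter has probability at least $3/4$ by Kolmogorov's inequality. ∎

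**Lemma 13.** *Let $b>0$. For $n\in\mathbb N_0\cup\{\infty\}$, let $Y_n$ and $t_n$ be the maximum and the smallest maximiser of $W_h-bh/2$ over integers $0\le h\le n$. For finite $n$, these have the null law of a height and a tail length at scale $\pm b$.*

*(a) $\mathbb P(t_\infty\ge h)\le e^{-b^2h/8}$ for $h>0$.*

*(b) If $b\le1$, then $b(h+1)^{-1/2}e^{-b^2h}\lesssim\mathbb P(t_\infty=h)\lesssim b(h+1)^{-1/2}e^{-b^2h/8}$ for $h\in\mathbb N_0$.*

*(c) $\mathbb P(t_n\le H)\gtrsim1\wedge b\sqrt H$ for all $n$ and all $H\ge1$.*

*(d) If $b\le1$ and $n\ge2/b^2$, then $\mathbb P(Y_n\le y)\lesssim b(y+1)$ for $y\ge0$, and $\mathbb P(t_n\le H)\lesssim b\sqrt H$ for $1\le H\le b^{-2}$.*

*Proof.* Part (a) follows from (20). Below we use the fact that the overshoot of a standard Gaussian step above a non-negative level, given that the level is crossed, is stochastically at most $|W_1|$. This follows from log-concavity of the Gaussian tail.

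(b) Splitting the walk at its maximum and reversing the first part gives $\mathbb P(t_n=h)=\alpha_h\omega_{n-h}$, where
$$
\alpha_h:=\mathbb P(W_k>bk/2\text{ for all }k\in[h]),\qquad\omega_m:=\mathbb P(Y_m=0).
$$
Let $P_h:=\{W_k>0\text{ for all }k\in[h]\}$. By Sparre Andersen's theorem (Feller, 1971, Section XII.7), $\mathbb P(P_h)=\binom{2h}h4^{-h}\asymp(h+1)^{-1/2}$. A change of measure gives $\alpha_h=e^{-b^2h/8}\mathbb E(e^{-bW_h/2};P_h)$.

Optional stopping when the walk first returns to $(-\infty,0]$, together with the overshoot bound, gives $\mathbb E(W_h;P_h)\le1$. Hence $\mathbb E(W_h\mid P_h)\le C\sqrt h$. Using Jensen's inequality for the lower bound,
$$
(h+1)^{-1/2}e^{-b^2h}\lesssim\alpha_h\lesssim(h+1)^{-1/2}e^{-b^2h/8}.
$$
Since $\omega_\infty\sum_h\alpha_h=1$, we get $\omega_\infty\asymp b$, and (b) follows.

(c) We have $t_n\le t_\infty$. Use (a) if $b^2H\ge1$, and sum (b) over $h\le H$ otherwise.

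(d) Let $m\ge b^{-2}$ be an integer. Put $U_k:=y+bk/2-W_k$ and $\nu:=\inf\{k:U_k<0\}$, so that $\{Y_m\le y\}=\{\nu>m\}$. Optional stopping for the martingale $e^{-bU_k}$ gives
$$
\mathbb E(1-e^{-bU_m};\nu>m)=1-e^{-by}+\mathbb E(e^{-bU_\nu}-1;\nu\le m)\le by+\mathbb E(e^{b|W_1|}-1)\lesssim b(y+1).
$$
The events $\{\nu>m\}$ and $\{W_m\le0\}$ are both decreasing in the steps of the walk. By Harris's inequality, their intersection has probability at least $\mathbb P(\nu>m)/2$. On this intersection $bU_m\ge1/2$, so $\mathbb P(Y_m\le y)\lesssim b(y+1)$. In particular $\omega_m\lesssim b$, and therefore $\mathbb P(t_n\le H)=\sum_{h\le H}\alpha_h\omega_{n-h}\lesssim b\sqrt H$. ∎

**Lemma 14.** *Let $f(x):=\kappa\wedge\{\log(1/|x|)\}_+$, with $f(0):=\kappa$. For all $x,x'\in\mathbb R$,*
$$
\{f(x)-f(x')\}^2\le|x-x'|\log p,\qquad\sum_{j=1}^p\{f(x-j/p)-f(x'-j/p)\}^2\le Cp|x-x'|.
$$

*Proof.* Let $\delta:=|x-x'|$ and $\psi(v):=\log^2\{1+\delta/(|v|\vee e^{-\kappa})\}$. Whenever $|v-v'|=\delta$, we have $\{f(v)-f(v')\}^2\le\psi(v)\vee\psi(v')$. Since $\log(1+t)\le\sqrt t$, we have $\psi\le\delta e^\kappa=\delta\log p$, which proves the first claim.

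The function $\psi$ is unimodal, and $\int\psi\le\delta\int_{\mathbb R}\log^2(1+1/|v|)\,dv=C\delta$. Hence, for every $v$,
$$
\sum_{j=1}^p\psi(v-j/p)\le p\int\psi+2\max\psi\le Cp\delta,
$$
which proves the second claim. ∎
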